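# KeyQ: Spectral-LMO Momentum in Θ(log log κ) Bits per Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon and Scion move each weight matrix along the polar factor of a momentum buffer, which amplifies storage errors when the buffer is ill conditioned. The established remedy is to store its dominant singular subspaces more accurately. We determine, up to constant factors, how many bits are needed to reproduce the full-precision update of a square layer whose gradient noise has a slowly drifting Kronecker geometry with condition number $\kappa$. Among formats that are decompressed on their own, including the existing subspace-preserving formats, the optimum is $\Theta(\log\kappa)$ bits per parameter, and uniform quantization already attains it. We then introduce Gradient-Keyed Quantization (KeyQ), which discards the leading digits of the subspaces and recovers them from the next gradient. KeyQ uses $O(\log\log\kappa)$ bits per parameter, independently of the width. We prove that no streaming method can improve this order.

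## 1 Introduction

Muon (Jordan et al., 2024) and Scion (Pethick et al., 2025) keep an exponential moving average (EMA) of each matrix gradient and pass it to the spectral linear minimization oracle (LMO). This oracle gives all singular directions equal weight, so an error that is small compared with the buffer can still corrupt the update. Eight-bit storage works well in practice (Gupta et al., 2025). At four bits, MuonGRASP (Wu et al., 2026), MuonQ (Su et al., 2026) and SPARQ (Anonymous, 2027) all store a dominant low-rank component separately from a quantized residual.

SPARQ asks whether compression can leave the training dynamics intact. Its bound on the update error scales with the inverse smallest singular value of the buffer, and its convergence bounds contain an error floor. Neither result relates fidelity to a number of bits, so neither shows whether preserving subspaces is the right use of memory. This paper addresses the question:

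*"How many bits does it take to reproduce the full-precision spectral update, and must they be spent on the subspaces?"*

The answer depends on a convention shared by all the formats above: the state is decompressed without looking at the new gradient. That gradient is a fresh sample from the same ill-conditioned geometry, and it supplies almost everything that is expensive to store.

**Contributions.** (1) We prove that every format following this convention needs $\Omega(\log\kappa)$ bits per parameter, whatever its rank, codebook or bit allocation. (2) We construct KeyQ, which needs $O(\log\log\kappa)$ bits. It uses one gradient per step and allows the gradients to depend on its own past updates. Its analysis rests on a perturbation bound for the polar factor that is logarithmic in $\kappa$. (3) We prove a matching $\Omega(\log\log\kappa)$ lower bound for all streaming methods, even those that know the geometry.

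## 2 Preliminaries

We consider one $n\times n$ parameter. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $X^+$ for the pseudoinverse. A *Gaussian matrix* has independent $N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between occurrences.

If $X=U\Sigma V^\top$ is a singular value decomposition with the zero singular values removed, set $\Phi(X)=UV^\top$. The spectral LMO is a negative multiple of $\Phi$. Fix $\alpha\in(0,1/2]$ and $\beta=1-\alpha$. As in SPARQ, the reference is the exactly stored EMA of the realized gradients:

$$G_1^\star=g_1,\qquad G_k^\star=\alpha g_k+\beta G_{k-1}^\star. \tag{1}$$

**Definition 2.1.** A *$b$-bit tracker* has at most $2^{bn^2}$ states. At step $k$ it maps its state $s_{k-1}$ and the gradient $g_k$ to an output $O_k$ and a new state $s_k$. It may use $k$, random bits and unlimited working memory within the step. It is *$\varepsilon$-accurate at step $k$* if

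$$\mathbb E\|O_k-\Phi(G_k^\star)\|_F^2\le\varepsilon^2n. \tag{2}$$

It is *self-contained* if, for $k\ge2$,

$$O_k=\Phi\big(\alpha g_k+\beta\,\mathrm{Dec}_k(s_{k-1})\big) \tag{3}$$

for a decompressor $\mathrm{Dec}_k$ that does not see $g_k$.

Equation 2 bounds the relative error after the LMO, which is the diagnostic used by SPARQ. An EMA stored in any of the formats cited in Section 1 is a self-contained tracker.

### 2.1 Why Self-Contained Storage Fails

Here is the intuition. Suppose that the gradients are $LZ_k$, with $Z_k$ Gaussian, and that $L$ has singular values $1$ and $1/\kappa$. If storage rotates the dominant subspace by much more than $1/\kappa$, the old buffer and the new gradient disagree about that subspace. Their disagreement overwhelms the weak directions of the sum, and the LMO rescales it to unit size. A self-contained state must therefore describe the subspace to about $\log\kappa$ digits. The new gradient, however, reveals the same subspace to accuracy about $1/\kappa$. A decoder that sees it needs only the last few digits.

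## 3 KeyQ: Gradient-Keyed Low-Bit LMO Optimizer

KeyQ is designed for gradients $g_k=L_k(M_k+Z_k)R_k^\top$, where $L_k,R_k$ have condition number at most $\kappa$ and $\|M_k\|\le S\sqrt n$ (Assumption 4.1). For a target accuracy $\varepsilon\le1/2$, set

$$K=\log\frac{\kappa S}{\alpha\varepsilon},\qquad w=\lceil n/K\rceil,\qquad h=\frac{c_0}{\sqrt n},$$

$$r=C_1S^2,\qquad \Lambda=C_2S^2r,\qquad N=\lceil C_3r\log(rS)\rceil,\qquad \delta=\frac{c_1\alpha^2\varepsilon^2}{\Lambda K},$$

with absolute constants fixed in the proofs.

KeyQ maintains a *frame* $(\hat L,\hat R)$ that roughly whitens the gradients. Both factors are *grid matrices*. This means that they are lower triangular, each diagonal entry $d_i$ is a power of two, and the part of row $i$ left of the diagonal is $hd_iv_i^\top$ with $v_i\in\mathbb Z^{i-1}$.

The frame itself is never stored. Its *sketch* contains the exponents of the $d_i$, the first $w$ coordinates of each $v_i$, and a short label of the remaining coordinates. The label identifies an integer vector among its neighbors, much as low-order digits do (Lemma B.1). The frame is refreshed after each *epoch* of $N$ steps.

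**Algorithm 1: KeyQ update**

**Require:** gradient $g_k$; state consisting of a sketch and matrices $\hat Y,H,H'$, the last three initially zero.

1. Recover $(\hat L,\hat R)$ from the sketch and $g_k$. ▷ Lemma 4.4
2. Set $B_k\leftarrow\alpha g_k+\beta\hat L\hat Y\hat R^\top$, with $B_1=g_1$. Output $O_k=\Phi(B_k)$.
3. Set $X\leftarrow\hat L^{-1}g_k\hat R^{-\top}$, $H\leftarrow H+XX^\top$ and $H'\leftarrow H'+X^\top X$. Round $H,H'$ with operator-norm error at most $n/(512\Lambda^2)$. ▷ Lemma B.2
4. If $N$ divides $k$:
   - Set $\hat L\leftarrow(N\operatorname{tr}H)^{-1/2}\hat LH^{1/2}$ and $\hat R\leftarrow\hat RH'^{1/2}$.
   - Multiply the factors by reciprocal scalars to equalize their norms.
   - Round them to grid matrices, and reset $H,H'$ to zero. ▷ Lemma B.2
5. Obtain $\hat Y$ by independent unbiased rounding of the entries of $\hat L^{-1}B_k\hat R^{-\top}$ to $\delta\mathbb Z$.
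6. Store $\hat Y,H,H'$ and the sketch of $(\hat L,\hat R)$.

If an operation is undefined or the bit budget is exceeded, KeyQ outputs zero and moves to an arbitrary state.

## 4 Theoretical Analysis

We first state the model and the main theorem, followed by the results that imply it. Coding details are in Appendix B and proofs are in Appendix C.

**Assumption 4.1.** *Let $\kappa,S\ge2$. The gradients are*

$$g_k=L_k(M_k+Z_k)R_k^\top, \tag{4}$$

*where $Z_k$ is a Gaussian matrix independent of $(L_k,R_k,M_k)$ and of the past. The triple $(L_k,R_k,M_k)$ may be random and may depend on the entire past, subject to the following conditions.*

*(i) The singular values of $L_k$ and $R_k$ lie in $[1/\kappa,1]$.*

*(ii) $\|M_k\|\le S\sqrt n$.*

*(iii) The matrices $L_{k+1}^{-1}L_k$, $R_{k+1}^{-1}R_k$ and their inverses have norm at most $1+\nu$, where $\nu=c\min\{\alpha,S^{-3}\}$ for a sufficiently small $c$.*

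The term $M_k$ contains the true gradient and any further noise, which need not be Gaussian or Kronecker. The permitted drift does not shrink with $n$ or $\kappa$.

Every tracker's initial state may depend on $(L_1,R_1)$. KeyQ needs only constant-factor spectral approximations of $L_1L_1^\top$ and $R_1R_1^\top$, whose square roots it rounds to obtain its first frame. For an isotropic start, the identity suffices. For Kronecker Gaussian noise, a one-time calibration on $O(\log^2n)$ gradient differences suffices with high probability (Franks et al., 2021, Theorem 2.7).

Let $b_{\rm all}$ be the least $b$ for which some $b$-bit tracker is $\varepsilon$-accurate at every step $k\le T$ on every stream satisfying Assumption 4.1. Define $b_{\rm self}$ in the same way for self-contained trackers.

**Theorem 4.2 (Bit complexity of the spectral update).** *Fix $\alpha\in(0,1/2]$, $S\ge2$ and $0<\varepsilon\le c\alpha$. There is $k_0=k_0(\alpha)$ such that, for all sufficiently large $\kappa$, all $n\ge(\log\kappa)^C$ and all $k_0\le T\le e^{\sqrt n}$,*

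$$b_{\rm self}=\Theta(\log\kappa),\qquad b_{\rm all}=\Theta(\log\log\kappa).$$

*The implied constants depend only on $\alpha,S,\varepsilon$.*

This follows by combining Theorems 4.6, 4.8 and 4.11.

### 4.1 Spectral-LMO Sensitivity

**Proposition 4.3.** *Let $L,R$ have singular values in $[1/\kappa,1]$. Let $M,E$ be fixed, with $\|M\|_F\le an$ for some $a\ge1$, and let $Z$ be Gaussian. For every $\eta\in(0,1/2]$,*

$$\mathbb E\big\|\Phi\big(L(M+E+Z)R^\top\big)-\Phi\big(L(M+Z)R^\top\big)\big\|_F^2\le C\eta n+C(1+\|E\|_F)\log\frac{a\kappa}{\eta}.$$

In whitened coordinates, entrywise errors of order $1/\log\kappa$ are therefore tolerable. The bound of Li (1995), used in SPARQ, would require them to be polynomially small in $\kappa$.

### 4.2 Accuracy of KeyQ

Call a frame *good at step $k$* if $P=\hat L^{-1}L_k$ and $Q=\hat R^{-1}R_k$ satisfy

$$n\|P\|^2\le r\|P\|_F^2,\quad n\|Q\|^2\le r\|Q\|_F^2,\quad \|P\|\|Q\|\le\Lambda,\quad \|P^{-1}\|\|Q^{-1}\|\le\Lambda. \tag{5}$$

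Throughout this subsection, Assumption 4.1 holds and $n\ge CK(\varepsilon^{-2}+\log(nT))$.

**Lemma 4.4 (One gradient unlocks the frame).** *Suppose that the frame sketched before step $k$ is good at step $k$. Its sketch can be written with $O(n^2\log(SK))$ bits. With conditional probability at least $1-3ne^{-w/2}$, we have $\|Z_k\|\le3\sqrt n$ and the frame is recovered exactly from the sketch and $g_k$.*

**Lemma 4.5 (Frames remain good).** *Suppose that a frame is good throughout an epoch. Outside an event of probability $2e^{-n}$, if every step of the epoch succeeds as in Lemma 4.4, the refreshed frame is good throughout this epoch and the next.*

**Theorem 4.6 (Upper bounds).** *KeyQ is $\varepsilon$-accurate at every step $k\le T$ with*

$$b=O\Big(\log\frac{S\log(2\kappa)}{\alpha\varepsilon}\Big).$$

*With $O(\log\log n)$ further bits per parameter, each step takes expected polynomial time in exact arithmetic. Uniform entrywise rounding gives an $\varepsilon$-accurate self-contained tracker with $b=O(\log(\kappa S/(\alpha\varepsilon)))$.*

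**Corollary 4.7.** *Suppose also that $g_k$ is a fresh unbiased stochastic gradient at the current Scion iterate, with variance at most $\sigma^2$. With probability at least $1-5Tne^{-n/(2K)}$, the first $T$ iterates of Scion with KeyQ equal those of exact-storage Scion driven by an unbiased oracle of variance at most $(1+\varepsilon^2)\sigma^2$.*

The convergence bounds of SPARQ apply to this exact-storage run with reconstruction error zero. The only cost in those bounds is the factor $1+\varepsilon^2$ in the variance.

### 4.3 Lower Bounds

Both lower bounds use streams with $M_k=0$ and constant factors. They hold even if the tracker has a free random string shared across steps.

**Theorem 4.8 (Self-contained trackers).** *Let $\varepsilon\le c\alpha$, and let $n$ and $\kappa$ exceed a constant depending only on $\alpha$. A self-contained tracker that is $\varepsilon$-accurate at a given step $k\ge2$ on all such streams has $b\ge c\alpha^4\log\kappa$.*

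For general trackers, we use a geometry with many scales. The next lemma shows that the update then exposes one Schur complement per scale.

**Lemma 4.9.** *Let $\ell\ge C$ and $n\ge\ell^4$. Split the indices into $\ell$ consecutive blocks of size $\lfloor n/\ell\rfloor$ or $\lceil n/\ell\rceil$, and let $A$ equal $\ell^{-6(j-1)}I$ on block $j$. If $X$ is Gaussian and $S_1,\dots,S_\ell$ are the pivots of its block Gaussian elimination, then*

$$\mathbb E\big\|\Phi(AXA)-\operatorname{diag}(\Phi(S_1),\dots,\Phi(S_\ell))\big\|_F^2\le Cn/\ell.$$

Each pivot depends on the kernel of the rows preceding it. Such kernels are sensitive to small perturbations in every direction.

**Lemma 4.10.** *Let $Z$ be a $p\times m$ Gaussian matrix, with $w=m-p>0$, $\theta=w/m$ and $m\ge C\theta^{-C}$. Let $M\ne M'$ be fixed matrices of norm at most $1/8$. The projectors $P,P'$ onto the kernels of $M+Z/\sqrt m$ and $M'+Z/\sqrt m$ satisfy*

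$$\frac{\mathbb E\operatorname{tr}(PP')}{w}\le\frac{5w}{\|M'-M\|_F^2}.$$

**Theorem 4.11 (All trackers).** *Let $\varepsilon\le c$, $\kappa\ge C$, $n\ge(\log\kappa)^C$ and $k\ge k_0(\alpha)$. There is a fixed diagonal matrix $A$, with entries in $[1/\kappa,1]$, such that every tracker that is $\varepsilon$-accurate at step $k$ on the stream $g_i=AZ_iA$ has $b\ge c\log\log\kappa$.*

## 5 Conclusion

In the worst case, subspace preservation improves on uniform quantization by at most a constant factor in bits. Letting the decoder read the next gradient reduces the cost from $\Theta(\log\kappa)$ to $\Theta(\log\log\kappa)$, which is optimal. These results concern square layers, the exact polar factor and persistent memory. The constants are not optimized, and we make no empirical claim at four bits. Rectangular layers, where one gradient need not reveal the larger factor, remain open.

## A Related Work

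**Low-bit optimizer states.** The closest works are SPARQ, MuonGRASP and MuonQ. The update-error bounds of SPARQ and MuonQ both scale with the inverse smallest singular value. Topollai & Choromanska (2026) and Zhan et al. (2026) study how rounding interacts with EMA dynamics. Treating unbiased rounding as extra gradient noise, as in Corollary 4.7, is standard.

**Coding with side information.** Decoding with information that the encoder lacks is the setting of Wyner & Ziv (1976). Lu & De Sa (2020) and Mayekar et al. (2021) use it in distributed learning, where the receiver holds a vector close to the transmitted one. Here, given the geometry, the new gradient can be independent of the momentum, so only their covariance is shared. Romanov & Ordentlich (2021) recover leading digits of Gaussian vectors from many modulo-reduced samples. Our efficient labels use the syndrome sketch of Dodis et al. (2008).

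**Kronecker structure and random matrices.** Kronecker models of gradient statistics appear in Martens & Grosse (2015) and, for Muon, in Parshakova et al. (2026). Our frame refresh is a version of the flip-flop iteration (Dutilleul, 1999; Franks et al., 2021). Triangular rounding with feedback follows Babai (1986) and Chee et al. (2023). Lemma C.1 collects estimates of a known type (Sankar et al., 2006; Bürgisser & Cucker, 2010). Lemma 4.10 is in the spirit of the two-resolvent estimates of Cipolloni et al. (2023).

## B Main Structure of KeyQ

The state is built from two elementary coding tools.

**Lemma B.1.** *Let $a\ge2$.*

*(i) A vector $v\in\mathbb Z^d$ with $\|v\|\le a\sqrt d$ can be written with $O(d\log a)$ bits.*

*(ii) For $d\le n$, the points of $\mathbb Z^d$ can be given $O(n\log a)$-bit labels so that $v$ is determined by its label and any $y$ with $\|y-v\|\le a\sqrt n$. With $O(n\log\log n)$ further bits, labeling and recovery take polynomial time.*

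*Proof.* For (i), use a prefix code of length $O(1+\log(1+|v_i|))$ for each coordinate, and apply concavity.

For (ii), join integer points at distance at most $2a\sqrt n$. By (i), this graph has degree $2^{O(n\log a)}$. A greedy proper coloring provides the labels.

For the efficient version, take $q=\lceil2a\sqrt{\log n}\rceil+1$, $t=\lceil n/\log n\rceil$ and a prime $\pi\in(2an,6an)$. Store $v\bmod q$ and the Reed–Solomon syndromes $\sum_jj^sv_j\bmod\pi$ for $0\le s<2t$. Rounding $y$ to the stored residues modulo $q$ gives at most $t$ wrong coordinates. Syndrome decoding then gives $v\bmod\pi$. This determines $v$, because $\|y-v\|_\infty<\pi/2$. ∎

**Lemma B.2.** *A symmetric matrix can be rounded symmetrically to a grid of step $t$ with operator-norm error at most $Ct\sqrt n$. For every invertible $A$, there is a grid matrix $\hat A$ such that the singular values of $\hat A^{-1}A$ lie in $[1/3,2]$. Both can be found in expected polynomial time.*

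*Proof.* Suppose that the entries of $E$ are generated in order, each conditionally centered and bounded by $t$. Azuma's inequality for $u^\top Ev$, with a union bound over nets of the sphere, gives $\|E\|\le Ct\sqrt n$ with probability at least $1/2$. We repeat the generation until this holds. Applying this to the upper triangle proves the first claim.

For the second, take the lower Cholesky factor of $AA^\top$. Multiply its columns by numbers in $[1,2)$ to obtain a matrix $F$ whose diagonal entries $d_i$ are powers of two. Set $\hat A=F(I+E)$, with $E$ strictly lower triangular. For $j<i$,

$$\hat A_{ij}=F_{ij}+\sum_{j<l<i}F_{il}E_{lj}+d_iE_{ij}.$$

Proceeding row by row, choose a centered $E_{ij}\in[-h,h]$ that puts this entry in $hd_i\mathbb Z$. For small $c_0$ we obtain $\|E\|\le1/2$, which proves the claim. ∎

## C Complete Theoretical Analysis

Auxiliary symbols are local to each proof.

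### C.1 Theoretical Preliminaries

We use the following standard facts.

- A Gaussian matrix with both dimensions at most $n$ has norm at most $3\sqrt n$, except with probability $e^{-n/2}$.
- Shifting a centered Gaussian vector stochastically increases its norm (Anderson's inequality).
- An $n\times n$ Gaussian matrix has nuclear norm $(\mu+o(1))n^{3/2}$ in probability, where $\mu=8/(3\pi)$.
- For a $w\times w$ Gaussian matrix $G$, $1\le j\le w$ and $t>0$, Szarek (1991) gives

$$\Pr\big(G\text{ has at least }j\text{ singular values}\le tj/\sqrt w\big)\le(Ct)^{j^2}. \tag{6}$$

**Lemma C.1.** *Let $X$ be a fixed matrix plus a Gaussian matrix.*

*(i) If $X$ is $p\times(p+w)$ with $w\ge4$, then $(\mathbb E\|X^+\|^{w/2})^{2/w}\le C\sqrt{p+w}/w$.*

*(ii) If $X$ is $p\times p$ and $\eta>0$, the expected number of its singular values that are at most $\eta\sqrt p$ is at most $2\eta p+2$.*

*Proof.* Let $X$ be $p\times(p+w)$ and let $u$ be a unit vector. Then $\|X^+u\|^{-1}$ is the distance from $X^\top u$ to $X^\top(u^\perp)$. Conditionally on that subspace, it is the norm of a shifted standard Gaussian vector in dimension $w+1$. Hence

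$$\mathbb E\|X^+u\|^2\le\frac1{w-1}\quad(w\ge2),\qquad \mathbb E\|X^+u\|^q\le(C/w)^{q/2}\quad(q=w/2).$$

Let $\xi$ be an independent standard Gaussian vector. We have $\mathbb E_\xi\|X^+\xi\|^q\ge(cq)^{q/2}\|X^+\|^q$ and $\mathbb E\|\xi\|^q\le(p+q)^{q/2}$. This proves (i).

For (ii), delete $w=\lceil\eta p\rceil+1$ rows to obtain $X'$. The claim is trivial if $w\ge p$. Otherwise, interlacing bounds the count by $w+\eta^2p\|X'^+\|_F^2$, whose expectation is at most $2\eta p+2$. ∎

Let $\Pi_t(X)$ be the orthogonal projector onto the graph $\{(Xv,tv):v\in\mathbb R^n\}$.

**Lemma C.2.** *For square $X,X'$ and $0<t_0\le t_1$, the quantity $\|\Phi(X)-\Phi(X')\|_F^2$ is at most each of*

$$4\,\#\{i:\sigma_i(X)<t_0\}+4\|X-X'\|_F^2/t_0^2, \tag{7}$$

$$4\,\#\{i:\sigma_i(X)\notin[t_0,t_1]\}+24\int_{t_0}^{2t_1}\|\Pi_t(X)-\Pi_t(X')\|_F^2\,\frac{dt}t. \tag{8}$$

*Proof.* Let $\mathcal H=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$, and define $\mathcal H'$ likewise. Their eigenvalues $\lambda_i,\lambda'_j$ are the singular values with both signs. The squared inner products $\pi_{ij}$ of their eigenvectors form a doubly stochastic matrix, and for every function $f$,

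$$\|f(\mathcal H)-f(\mathcal H')\|_F^2=\sum_{i,j}\pi_{ij}|f(\lambda_i)-f(\lambda_j')|^2.$$

For $f=\operatorname{sign}$, the left side is $2\|\Phi(X)-\Phi(X')\|_F^2$. Each excluded singular value contributes at most $8$ to the sum. Any other contributing pair has $\lambda\lambda'\le0$, and so $|\lambda-\lambda'|\ge t_0$. Comparison with $f(\lambda)=\lambda$ gives Eq. 7.

Now take $f_t(\lambda)=t/(\lambda-\mathrm it)$. The blocks of $f_t(\mathcal H)$ are $\mathrm it^2(t^2+XX^\top)^{-1}$, $\mathrm it^2(t^2+X^\top X)^{-1}$, and $tX(t^2+X^\top X)^{-1}$ with its transpose. Up to unit scalars and an additive identity, these are the blocks of $\Pi_t(X)$. The left side therefore equals $\|\Pi_t(X)-\Pi_t(X')\|_F^2$. If $\lambda\lambda'\le0$ and $|\lambda|\le t\le2|\lambda|$, then

$$|f_t(\lambda)-f_t(\lambda')|^2=\frac{t^2}{\lambda^2+t^2}\cdot\frac{(\lambda-\lambda')^2}{\lambda'^2+t^2}\ge\frac18.$$

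Integrating gives Eq. 8, since $16/\log2<24$. ∎

### C.2 Proof of Proposition 4.3

Fix $t>0$ and put

$$F=\begin{pmatrix}L\\0\end{pmatrix},\qquad W=\begin{pmatrix}L(M+Z)\\tR^{-\top}\end{pmatrix},\qquad W'=W+FE.$$

The projectors $P,P'$ onto the ranges of $W,W'$ are the two graph projectors in Eq. 8. We claim that, regardless of $L,R,t$,

$$\mathbb E\|P-P'\|_F^2\le4(1+\|E\|_F). \tag{9}$$

Let $j=\lfloor\|E\|_F\rfloor+3$. The claim is trivial if $j>n$. Otherwise, set

$$x=\sigma_j((I-P)F)^2,\qquad y=\|EW^+\|_F^2,$$

and define $x',y'$ from $W'$. We have $(I-P)P'=(I-P)FEW'^+$, and this matrix has norm at most one. Splitting off the top $j-1$ left singular directions of $(I-P)F$ gives

$$\tfrac12\|P-P'\|_F^2=\|(I-P)P'\|_F^2\le j-1+xy'.$$

By symmetry, the same bound holds with $x'y$. Moreover,

$$\min\{xy',x'y\}\le\sqrt{xy\,x'y'}\le\tfrac12(xy+x'y').$$

It remains to bound $\mathbb E[xy]$. For a unit vector $v$, let $P_v$ project onto $W(v^\perp)$. Then $\|v^\top W^+\|^{-1}=\|(I-P_v)Wv\|$. The projector $P_v$ is independent of $Zv$, and $\sigma_j((I-P_v)F)^2\ge x$. Restrict $(I-P_v)Wv$ to the top $j$ left singular directions of $(I-P_v)F$. This bounds $x\|v^\top W^+\|^2$ by the inverse squared norm of a shifted standard Gaussian vector in dimension $j$. Its expectation is at most $1/(j-2)$.

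Summing over the rows of $E$ gives $\mathbb E[xy]\le\|E\|_F^2/(j-2)\le\|E\|_F$. The same bound holds for $x'y'$, which proves Eq. 9.

Apply Eq. 8 to $X=L(M+Z)R^\top$, with $t_0=\eta\sqrt n/\kappa^2$ and $t_1=a\sqrt{n/\eta}$. By Lemma C.1(ii), the expected number of singular values below $t_0$ is at most $2\eta n+2$. The expected number above $t_1$ is at most $\mathbb E\|M+Z\|_F^2/t_1^2\le2\eta n$. Equation 9 bounds the integral. ∎

### C.3 Proof of Lemma 4.4

Let $X=\hat L^{-1}g_k\hat R^{-\top}=P(M_k+Z_k)Q^\top$. If $\|Z_k\|\le3\sqrt n$, then $\|X\|\le3S\Lambda\sqrt n$.

For $i>w$, let $X^{(i)}$ be the submatrix with rows $w+1,\dots,i$ and columns $1,\dots,i$. Factor the corresponding rows of $P$ and $Q$ as $P_0U$ and $Q_0V$, where $P_0,Q_0$ are square and $U,V$ have orthonormal rows. Then

$$X^{(i)}=P_0\,U(M_k+Z_k)V^\top Q_0^\top,\qquad \|P_0^{-1}\|\|Q_0^{-1}\|\le\Lambda.$$

Lemma C.1(i) and Markov's inequality give $\|(X^{(i)})^+\|\le C\Lambda\sqrt n/w$, except with probability $e^{-w/2}$. Require this for all $i$, and also for $X^\top$. Including the event for $\|Z_k\|$, the failure probability is at most $3ne^{-w/2}$.

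**Recovery.** The diagonals are stored. Suppose that the leading $i\times i$ blocks $\hat L_{[i]},\hat R_{[i]}$ have been recovered. By triangularity, they and $g_k$ determine the leading block $X_{[i]}$. Triangularity also gives

$$d_{i+1}^{-1}(g_k)_{i+1,\,1:i}\,\hat R_{[i]}^{-\top}=h\,v_{i+1}^\top X_{[i]}+X_{i+1,\,1:i}.$$

If $i\le w$, the vector $v_{i+1}$ is stored in full. Otherwise, subtract the contribution of its first $w$ coordinates and multiply by $(X^{(i)})^+/h$. This estimates the remaining coordinates with error at most

$$\|X\|\,\|(X^{(i)})^+\|/h\le CS\Lambda^2K\sqrt n.$$

The label of Lemma B.1(ii), with $a=CS\Lambda^2K$, recovers them exactly. Transposing gives row $i+1$ of $\hat R$, which completes the induction.

**Size.** Each label has $O(n\log(SK))$ bits. By Eq. 5, both factors have condition number at most $\kappa\Lambda^2$, so $\|v_i\|\le\kappa\Lambda^2/h$. By Lemma B.1(i), its first $w$ coordinates cost $O(w\log(\kappa\Lambda K))=O(n)$ bits. Equation 5 and the equalization of norms put all singular values of a refreshed frame between $(\kappa\Lambda)^{-C}$ and $(\kappa\Lambda)^C$. The initial frame satisfies the same bounds. Each exponent therefore costs $O(\log K)$ bits. ∎

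### C.4 Proof of Lemma 4.5

Let $L,R,P,Q$ denote the values at the first step of the epoch, and set $p=\|P\|_F^2$ and $q=\|Q\|_F^2$. Assumption 4.1(iii) gives $(1+\nu)^{2N}\le2$. Thus $L^{-1}L_k$ and $R^{-1}R_k$ have singular values in $[1/2,2]$ for two epochs.

Put $Y_k=L^{-1}g_kR^{-\top}$. Without rounding, the first accumulator would end at

$$H_0=P\mathcal GP^\top,\qquad \mathcal G=\sum_{k\text{ in the epoch}}Y_kQ^\top QY_k^\top.$$

On successful steps, $\|Y_k\|\le12S\sqrt n$. Together with Eq. 5, this gives

$$\operatorname{tr}\mathcal G\le144NS^2nq,\qquad \|\mathcal G\|\le144NS^2rq. \tag{10}$$

For a fixed unit vector $u$, the vector $QY_k^\top u$ is conditionally Gaussian, with some mean and with covariance at least $QQ^\top/16$. Hence, conditionally on everything preceding $Z_k$,

$$\mathbb E\exp\Big(-\frac{\|QY_k^\top u\|^2}{\|Q\|^2}\Big)\le\det\Big(I+\frac{QQ^\top}{8\|Q\|^2}\Big)^{-1/2}\le\exp\Big(-\frac q{32\|Q\|^2}\Big).$$

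Iterating and applying Markov's inequality gives $\Pr(u^\top\mathcal Gu\le Nq/64)\le e^{-Nn/(64r)}$. Take a net of mesh $1/(192S\sqrt r)$ and size at most $(600S\sqrt r)^n$. For large $C_3$, a union bound and Eq. 10 give

$$\mathcal G\succeq(Nq/256)\,I, \tag{11}$$

except with probability $e^{-n}$. The same argument applies to the second accumulator, with $p$ in place of $q$.

Equations 5 and 11 give $H_0\succeq Nn/(256\Lambda^2)\,I$. The total rounding error is at most half of this lower bound, so $H_0/2\preceq H\preceq2H_0$. For $P_+=H^{-1/2}P$, the matrix $P_+^\top P_+$ is therefore within a factor two of $\mathcal G^{-1}$. Using $\operatorname{tr}\mathcal G^{-1}\ge n^2/\operatorname{tr}\mathcal G$,

$$\frac{n\|P_+\|^2}{\|P_+\|_F^2}\le\frac{4\operatorname{tr}\mathcal G}{n\lambda_{\min}(\mathcal G)}\le CS^2.$$

The constant here does not depend on $r$. Equations 10 and 11 also give

$$\|P_+\|^2\le\frac C{Nq},\qquad \|P_+^{-1}\|^2\le CNS^2rq,\qquad cNpq\le\operatorname{tr}H\le CNS^2rpq.$$

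The analogous bounds hold for $Q_+=H'^{-1/2}Q$. After the factor $(N\operatorname{tr}H)^{1/2}$ from Algorithm 1 is included, both products in Eq. 5 are at most $CS^2r$.

Reciprocal rescaling leaves Eq. 5 unchanged. Grid rounding and two epochs of drift change singular values by absolute factors. Choosing $C_1$ and $C_2$ large proves the lemma. ∎

### C.5 Proofs of Theorem 4.6 and Corollary 4.7

The initial frame is good throughout the first epoch. By Lemmas 4.4 and 4.5, the probability of any failure by time $T$ is at most $5Tne^{-w/2}\le\varepsilon^2/8$.

Write $|W|_k=\|L_k^{-1}WR_k^{-\top}\|_F$, and let $e_k=\hat L\hat Y\hat R^\top-B_k$ be the storage error. Before the first failure, $|g_k|_k\le3Sn$ and $|e_k|_k\le\Lambda\delta n$. Also,

$$\beta|W|_{k+1}\le\beta(1+\nu)^2|W|_k\le(1-\alpha/2)|W|_k.$$

Since $B_{k+1}-G_{k+1}^\star=\beta(B_k-G_k^\star+e_k)$, induction gives

$$|G_k^\star|_k\le6Sn,\qquad |B_k-G_k^\star|_k\le2\Lambda\delta n/\alpha. \tag{12}$$

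**Memory.** The integer matrix $\hat Y/\delta$ has Frobenius norm $O(S\Lambda n/\delta)$. The accumulators have norm $O(NS^2\Lambda^2n)$ and use a grid of step $c\sqrt n/\Lambda^2$. Their integer matrices thus have Frobenius norm $S^{O(1)}n$. Lemmas B.1(i) and 4.4 give $b=O(\log(SK/(\alpha\varepsilon)))$, which is the stated bound. The running time follows from Appendix B.

**Accuracy.** Condition on everything preceding $Z_k$, and suppose that no failure has yet occurred. For $k\ge2$, the reference and the correctly decoded buffer are

$$G_k^\star=\alpha L_k(M+Z_k)R_k^\top,\qquad B_k=\alpha L_k(M+E+Z_k)R_k^\top.$$

Here $M,E$ are fixed by the conditioning, with $\|M\|_F\le7Sn/\alpha$ and $\|E\|_F\le2\Lambda\delta n/\alpha^2$. Proposition 4.3 with $\eta=c\varepsilon^2$ bounds the expected squared error by

$$C\eta n+CK(1+2\Lambda\delta n/\alpha^2)\le\varepsilon^2n/2.$$

The squared error never exceeds $4n$, so failures add at most $\varepsilon^2n/2$. At $k=1$, only failures contribute.

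**Uniform rounding.** Rounding $B_k$ to $\delta\kappa^{-2}\mathbb Z$ gives $|e_k|_k\le\delta n$, so the same accuracy proof applies. Since $\|B_k\|_F\le|B_k|_k\le7Sn$, Lemma B.1(i) gives the bit bound.

**The corollary.** Before a failure,

$$B_k=\alpha\hat g_k+\beta B_{k-1},\qquad \hat g_k=g_k+(\beta/\alpha)e_{k-1}.$$

The $k$th iterate is determined before $e_{k-1}$ is drawn. Given the history at that moment, $e_{k-1}$ is centered and independent of the fresh gradient. Goodness gives

$$\mathbb E\|e_{k-1}\|_F^2\le\delta^2\|\hat L\|_F^2\|\hat R\|_F^2\le\delta^2\Lambda^2\,\mathbb E\|L_kZ_kR_k^\top\|_F^2\le\delta^2\Lambda^2\sigma^2.$$

Thus $\hat g_k$ is unbiased, with variance at most $(1+\varepsilon^2)\sigma^2$. After a failure, continue the exact-storage run with the original oracle. ∎

### C.6 Proof of Theorem 4.8

The weights of $g_1,\dots,g_k$ in $G_k^\star$ are $\omega_1=\beta^{k-1}$ and $\omega_i=\alpha\beta^{k-i}$ for $i\ge2$. Their squares sum to a number in $[\alpha/(2-\alpha),1]$. Hence

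$$\rho:=\omega_k\Big/\Big(\sum_i\omega_i^2\Big)^{1/2}\in[\alpha,\sqrt3/2]. \tag{13}$$

Let $w=\lfloor n/400\rfloor$, $p=n-w$ and $D=\operatorname{diag}(I_p,\kappa^{-1}I_w)$. Use the stream $g_i=UDZ_i$, with $U$ a Haar orthogonal matrix. Set $\eta=10^{-12}\alpha^2$, and suppose that $b\le(\eta^2/10)\log_2\kappa$. Condition on the tracker's random string.

After multiplication by $U^\top$, the output and the target are

$$O=\Phi(F+DZ),\qquad O^\star=\Phi(DX),\qquad F=(\beta/\alpha)U^\top\mathrm{Dec}_k(s_{k-1}).$$

Here $Z=Z_k$ is independent of $(U,F)$. Also, $Z=\rho X+\sqrt{1-\rho^2}X^\perp$ for independent Gaussian matrices $X,X^\perp$. In the rest of this proof, subscripts $1,2$ denote the first $p$ and last $w$ rows, and $\bar Z=\binom0{Z_2}$. Asymptotic statements hold in probability as $n\to\infty$, uniformly in large $\kappa$ and in the tracker.

**Step 1: two properties of the target.** Since $X^\perp$ is independent of $O^\star$,

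$$\langle O^\star,Z\rangle\le(\sqrt3\mu/2+o(1))n^{3/2}. \tag{14}$$

Let $N$ be an orthonormal basis of $\ker X_1$. Then $DXX^\top D\succeq\operatorname{diag}(0,\kappa^{-2}X_2NN^\top X_2^\top)$. Operator monotonicity of the square root gives

$$\Big\langle O^\star,\binom0{X_2}\Big\rangle=\kappa\operatorname{tr}\big[(DXX^\top D)^{1/2}\big]_{22}\ge\|X_2N\|_*.$$

The matrix $X_2N$ is $w\times w$ Gaussian. With probability $1-o(1)$, therefore,

$$\langle O^\star,\bar Z\rangle\ge10^{-4}\alpha n^{3/2}. \tag{15}$$

**Step 2: no codeword is aligned with $U$.** For each value of $\mathrm{Dec}_k$, fix its top $w$ left singular vectors $V$. Let $U_{\rm weak}$ be the last $w$ columns of $U$, and let $j=\lceil\eta n\rceil$.

Write $U_{\rm weak}=G(G^\top G)^{-1/2}$, with $G$ Gaussian. The matrix $G^\top G$ is independent of $U_{\rm weak}$. If $V^\top U_{\rm weak}$ has $j$ singular values at most $\kappa^{-1/4}$, and $\|G\|\le3\sqrt n$, then $V^\top G$ has $j$ singular values at most $3\kappa^{-1/4}\sqrt n$. By Eq. 6, the first event has probability at most

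$$2(C\kappa^{-1/4}/\eta)^{j^2}\le2\kappa^{-\eta^2n^2/5}.$$

By a union bound, with probability $1-o(1)$ it occurs for no codeword.

**Step 3: the case $\sigma_w(F)\le\kappa^{-1/4}\sqrt n$.** Here $F+DZ=Z+W+E$, with $\operatorname{rank}W\le2w$ and $\|E\|\le\kappa^{-1/4}\sqrt n$. Pinching along the row and column spaces of $W$ gives

$$\|Z+W\|_*\ge\|Z\|_*+\|W\|_*-6w\|Z\|.$$

Consequently,

$$\langle O,Z\rangle\ge\|Z+W+E\|_*-\|W\|_*-\|E\|_*\ge(\mu-0.045-2\kappa^{-1/4}-o(1))n^{3/2}.$$

Since $\mu(1-\sqrt3/2)>0.11$, comparison with Eq. 14 gives $\|O-O^\star\|_F\ge c\sqrt n$.

**Step 4: the case $\sigma_w(F)>\kappa^{-1/4}\sqrt n$.** We show that the output almost ignores $Z_2$. Let $B^0=F+\binom{Z_1}0$. Let $\mathcal X$ be spanned by its left singular vectors with singular values below $t_0=\kappa^{-3/4}\sqrt n$.

Choose $p$ orthonormal columns $N'$ in $\ker F_2$. By Lemma C.1(ii), with conditional probability at least $0.9$, the matrix $(F_1+Z_1)N'$ has at most $21\eta n$ singular values below $\eta\sqrt p$. Restrict to those $x\in\mathcal X$ for which $x_1$ is orthogonal to the corresponding left singular vectors. This loses at most $21\eta n$ dimensions.

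For a unit vector $x$ in this subspace, $x^\top B^0N'=x_1^\top(F_1+Z_1)N'$. We obtain, successively,

$$\|x_1\|\le2\kappa^{-3/4}/\eta,\qquad \|x^\top F\|\le7\kappa^{-3/4}\sqrt n/\eta,\qquad \|V^\top Ux\|\le7\kappa^{-1/2}/\eta.$$

For large $\kappa$, it follows that $\|V^\top U_{\rm weak}x_2\|\le9\kappa^{-1/2}/\eta<\kappa^{-1/4}\|x_2\|$. The map $x\mapsto x_2$ is injective on the subspace, so Step 2 bounds its dimension by $j$. Thus $\dim\mathcal X\le23\eta n$.

With probability $1-o(1)$ we have $\|\bar Z\|_F\le n$. Equation 7 then gives

$$\|O-\Phi(B^0)\|_F^2\le92\eta n+4\kappa^{-1/2}n\le100\eta n.$$

Since $B^0$ is independent of $\bar Z$, we get $\langle O,\bar Z\rangle\le(10^{-5}\alpha+o(1))n^{3/2}$. Comparison with Eq. 15 gives $\|O-O^\star\|_F\ge c\alpha\sqrt n$.

Combining the cases, the error is at least $c\alpha\sqrt n$ with probability at least $0.9-o(1)$. Some fixed $U$ therefore violates Eq. 2 when $\varepsilon$ is a sufficiently small multiple of $\alpha$. ∎

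### C.7 Proof of Lemma 4.9

Write $X=\mathcal L\mathcal D\mathcal U$, with unit block-triangular factors and $\mathcal D=\operatorname{diag}(S_j)$. Then

$$AXA=(A\mathcal LA^{-1})(A\mathcal DA)(A^{-1}\mathcal UA),\qquad \Phi(A\mathcal DA)=\operatorname{diag}(\Phi(S_j)).$$

Restrict $X$ to its first $j$ column blocks, and let $N$ be an orthonormal basis of the kernel of its first $j-1$ row blocks. Below the diagonal, block column $j$ of $\mathcal L$ equals $(X_{>j}N)(X_jN)^{-1}$. The matrix $X_jN$ is square Gaussian, of some size $w_j\ge n/(2\ell)$.

Set $\eta=\ell^{-3}$. By Lemma C.1(ii), $(X_jN)^{-1}$ is a matrix of norm at most $1/(\eta\sqrt{w_j})$ plus a matrix of expected rank at most $2\eta w_j+2$. Conjugation by $A$ multiplies each block below the diagonal by at most $\ell^{-6}$. When $\|X\|\le3\sqrt n$, concatenating the block columns gives

$$A\mathcal LA^{-1}=I+E_1+W_1,\qquad \|E_1\|\le C\ell^{-2},\qquad \mathbb E\operatorname{rank}W_1\le4n\ell^{-3}.$$

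Similarly, $A^{-1}\mathcal UA=I+E_2+W_2$, with the same bounds.

A change of rank $s$ moves a graph projector by at most $2s$ in squared Frobenius norm. Multiplication by $I+E_1$ and $I+E_2$ transforms the graph by $\operatorname{diag}(I+E_1,(I+E_2)^{-1})$, which moves its projector by $O(\ell^{-2})$ in operator norm. The event $\|X\|>3\sqrt n$ contributes at most $2ne^{-n/2}$. Hence, for every $t$,

$$\mathbb E\|\Pi_t(AXA)-\Pi_t(A\mathcal DA)\|_F^2\le Cn\ell^{-3}.$$

Apply Eq. 8 with $t_0=\eta\ell^{-12\ell}\sqrt n$ and $t_1=3\sqrt n$. The expected number of excluded singular values is $O(\eta n)$, and $\log(2t_1/t_0)=O(\ell\log\ell)$. The total is $O(n\ell^{-2}\log\ell)$. ∎

### C.8 Proof of Lemma 4.10

Let $X=M+Z/\sqrt m$ and $J=(XX^\top)^{-1}X$, and use primes for the corresponding objects built from $M'$. Write $D=M'-M$, $\langle W\rangle=\operatorname{tr}W/m$ and $|W|=\|W\|_F/\sqrt m$. We have $XP=JP=0$, $X^\top J=I-P$, and

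$$dP=-J^\top dX\,P-P\,dX^\top J,\qquad dJ=JJ^\top dX\,P-J\,dX^\top J.$$

Lemma C.1(i) bounds the $L^q$ norms of $\|J\|$ and $\|J'\|$ by $C/\theta$ for $q\le w/2$. These functions are smooth off a set of codimension $w+1$, so the moment bounds justify Gaussian integration by parts. Applying it to $XP$, $X^\top J$, $XPP'$ and $X^\top JP'$ gives

$$\begin{aligned}
M\,\mathbb EP&=\theta\,\mathbb EJ,\\
\mathbb E[I-P]&=M^\top\mathbb EJ+\mathbb E[\langle J^\top J\rangle P]-\tfrac1m\mathbb E[J^\top J],\\
M\,\mathbb E[PP']&=\theta\,\mathbb E[JP']+\mathbb E[\langle PP'\rangle J']+\tfrac1m\mathbb E[J'PP'],\\
\mathbb E[(I-P)P']&=M^\top\mathbb E[JP']+\mathbb E[\langle J^\top J\rangle PP'-\langle J^\top J'\rangle P']-\tfrac1m\mathbb E[J^\top JP'+P'J^\top J'].
\end{aligned} \tag{16}$$

Write $\approx$ for equality up to $C\theta^{-C}/m$ in operator norm, and $\mathrm{err}$ for a scalar of that size. Each normalized trace in Eq. 16 has gradient in $Z$ of Frobenius norm at most $C(1+\|J\|+\|J'\|)^3/m$. By the Gaussian Poincaré inequality, each can be replaced by its mean up to $\approx$. The terms with a factor $1/m$ are $\approx0$.

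Set

$$\bar P=\mathbb EP,\qquad \Gamma=\mathbb E[JP'],\qquad \tau=\mathbb E\langle PP'\rangle/\theta,$$

$$\Delta=\mathbb E[PP']-\tau\bar P',\qquad a=\theta(1+\mathbb E\langle J^\top J\rangle).$$

The first two identities give $(aI+M^\top M)\bar P\approx\theta I$. Taking traces and using $\langle\bar P\rangle=\theta$ gives $63/64-\mathrm{err}\le a\le1+\mathrm{err}$. The same argument applies with primes. Therefore

$$a\ge3/4,\qquad (\theta/2)I\preceq\bar P'\preceq2\theta I. \tag{17}$$

The fourth identity gives $a\Delta\approx\lambda\bar P'-\theta M^\top\Gamma$ for a scalar $\lambda$. Since $\operatorname{tr}\Delta=0$, we have $\lambda=\langle M^\top\Gamma\rangle+\mathrm{err}$. Using $\|M\|\le1/8$ and Eq. 17,

$$|\Delta|\le\theta|\Gamma|/2+\mathrm{err}.$$

The third identity, together with the primed version of the first, gives $\theta\Gamma\approx M\Delta-\tau D\bar P'$. Hence

$$|\theta\Gamma+\tau D\bar P'|\le\theta|\Gamma|/16+\mathrm{err}.$$

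This first implies $|\Gamma|\le4\tau|D|+\mathrm{err}$. Taking the inner product with $D$ and using Eq. 17 then gives

$$\langle D^\top\Gamma\rangle\le-\tau|D|^2/4+\mathrm{err}.$$

On the other hand, $DP'=-XP'$, so

$$\langle D^\top\Gamma\rangle=-\mathbb E\langle P'(I-P)\rangle\ge-\theta.$$

Our assumption on $m$ makes the final error at most $\theta/4$. Thus $\tau\le5\theta/|D|^2$, as claimed. ∎

### C.9 Proof of Theorem 4.11

Let $\ell$ be the largest integer with $\ell^{6\ell}\le\kappa$, and take $A$ from Lemma 4.9. Then $\log\ell\ge c\log\log\kappa$ and $n\ge\ell^C$. Suppose that $b\le\frac1{16}\log_2\ell$. Below, $o(1)$ refers to $\ell\to\infty$.

**Step 1: two histories with the same state.** With the weights from Section C.6, let

$$\gamma_j^2=\sum_{i\le j}\omega_i^2\Big/\sum_{i>j}\omega_i^2.$$

For $k\ge k_0(\alpha)$ we have $\gamma_1\le\beta^{k-1}/\alpha\le1/24$, while Eq. 13 gives $\gamma_{k-1}^2\ge1/3$. From one index to the next, the numerator grows by a factor of at most five and the denominator shrinks by a factor of at most two. Some $j$ therefore has $\gamma:=\gamma_j\in[1/80,1/24]$.

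Up to a positive scalar, $G_k^\star=A(Y+Z)A$. Here $Y/\gamma$ and $Z$ are independent Gaussian matrices, built from the steps up to $j$ and after $j$, respectively. Given $s_j$ and the tracker's random string, draw a conditionally independent copy $Y'$ of $Y$. Put $X=Y+Z$ and $X'=Y'+Z$. The pairs $(O_k,X)$ and $(O_k,X')$ have the same law.

Let $S_i,S_i'$ be the block pivots of $X,X'$. Accuracy, Lemma 4.9 and the triangle inequality give

$$\Big(\sum_i\mathbb E\|\Phi(S_i)-\Phi(S_i')\|_F^2\Big)^{1/2}\le(2\varepsilon+o(1))\sqrt n. \tag{18}$$

**Step 2: the kernels differ.** Fix a block $i$ of size $w$ that is preceded by $p\ge n/2$ indices, and let $m=p+w$. Within the leading $m\times m$ submatrix, let "top" denote the first $p$ rows and "bot" the last $w$ rows. Let $P,P'$ project onto the kernels of $X_{\rm top},X'_{\rm top}$.

The matrix $Y_{\rm top}$ has $d=pm\ge n^2/4$ entries. It falls in any fixed Frobenius ball of radius $t\sqrt d$ with probability at most $(Ct)^d$. Summing over states gives

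$$\Pr\big(\|Y_{\rm top}-Y'_{\rm top}\|_F\le t\sqrt d\big)\le2^{bn^2}(Ct)^d.$$

This is $o(1)$ for $t=c2^{-4b}\ge c\ell^{-1/4}$. Also, $\|Y_{\rm top}\|,\|Y'_{\rm top}\|\le\sqrt m/8$ with probability $1-o(1)$. On these events, Lemma 4.10 gives

$$\mathbb E[\operatorname{tr}(PP')\mid Y,Y']\le\frac{5w^2}{t^2p}\le\frac{Cw}{\sqrt\ell}.$$

Hence $\operatorname{tr}(PP')\le w/4$ with probability $1-o(1)$.

**Step 3: one pivot retains randomness given the other.** Condition on $Y,Y',Z_{\rm top}$ satisfying this inequality. Choose an orthonormal basis $N=[N_1,N_2]$ of $\ker X_{\rm top}$ consisting of eigenvectors of $PP'P$. We can arrange that the $s=\lfloor w/2\rfloor$ columns of $N_1$ have eigenvalues at most $1/2$. The columns of $(I-P')N_1$ are then mutually orthogonal and have squared length at least $1/2$. They are also orthogonal to $N_2$ and to the range of $P'$.

The Schur-complement formula gives

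$$S_i=[G_1,G_2]W,\qquad G_1=X_{\rm bot}N_1,\qquad G_2=X_{\rm bot}N_2,$$

where $W$ is invertible and fixed by the conditioning. Condition further on $Z_{\rm bot}P'$ and $Z_{\rm bot}N_2$. This fixes $S_i'$ and $G_2$. The entries of $G_1$ remain independent Gaussians of variance at least $1/2$, so their joint density is at most one.

**Step 4: the polar factors differ.** For a small absolute constant $\varepsilon_1$, let

$$\mathcal B=\big\{G_1:\ \|G_1\|_F\le10w,\ \ \|\Phi([G_1,G_2]W)-\Phi(S_i')\|_F\le\varepsilon_1\sqrt w\big\}.$$

Consider the orthogonal group of an $s$-dimensional subspace perpendicular to the columns of $G_2$. Each element $Q$ preserves volume and satisfies

$$\Phi([QG_1,G_2]W)=Q\,\Phi([G_1,G_2]W).$$

For almost every $G_1$, the set $\{Q:QG_1\in\mathcal B\}$ therefore has Frobenius diameter at most $2\varepsilon_1\sqrt w$.

Such a set has Haar measure at most $(C\varepsilon_1)^{cw^2}$. Indeed, any member has at least $\lfloor s/2\rfloor$ columns within $C\varepsilon_1$ of those of a fixed member. There are at most $2^s$ choices of these columns. Given the preceding chosen columns, each is uniform on the sphere of a space of dimension at least $s/2$, and it meets its constraint with probability at most $(C\varepsilon_1)^{s/2-1}$.

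The ball $\{\|G_1\|_F\le10w\}$ has volume at most $C^{w^2}$. Averaging over the group gives

$$\operatorname{vol}\mathcal B\le C^{w^2}(C\varepsilon_1)^{cw^2}=o(1)$$

for sufficiently small $\varepsilon_1$. By the density bound, $\Pr(G_1\in\mathcal B)=o(1)$.

Unconditionally, $X_{\rm bot}$ is independent of $P$. Thus $\mathbb E\|G_1\|_F^2\le\mathbb E\|X_{\rm bot}P\|_F^2=(1+\gamma^2)w^2$, and $\|G_1\|_F>10w$ has probability at most $0.02$. It follows that

$$\mathbb E\|\Phi(S_i)-\Phi(S_i')\|_F^2\ge\varepsilon_1^2w/2.$$

The blocks with $p\ge n/2$ have total size at least $n/3$. The left side of Eq. 18 is therefore at least $\varepsilon_1\sqrt{n/6}$. This is a contradiction when $\varepsilon\le\varepsilon_1/10$ and $\ell$ is large. Hence $b>\frac1{16}\log_2\ell\ge c\log\log\kappa$. ∎
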